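# Exact Cooperative Interval Observers for Dynamical Systems with Neural Networks: Detectability Suffices for Smooth Activations but Not for ReLU

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a continuous-time system with neural network components can be monitored by a cooperative interval observer, that is, a finite-dimensional, locally Lipschitz differential equation that preserves inclusion of intervals. Inputs are additive, and trajectories have bounded speed and stay in a closed convex set. An observer is called exact if its width is at most an exponentially decaying multiple of the initial width plus a constant gain times the width of the input and output data. For systems with three bounded derivatives, as with tanh or sigmoid activations, we prove that an exact time-invariant cooperative observer exists if and only if the system is incrementally exponentially detectable. Its gain can be brought within any $\varepsilon$ of that of any exact estimator using the same data, with an order polynomial in the system constants and $1/\varepsilon$. In general its vector field is defined by optimization, but it is explicit under a quadratic-constraint condition with no sign restrictions. For ReLU the equivalence fails: a detectable system with five states and five neurons has no exact cooperative observer of any finite order. An arbitrarily small residual width remains achievable for every detectable Lipschitz system.

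## 1. Introduction

A run-time safety monitor must turn uncertain inputs and measurements into guaranteed bounds on the state. Interval observers do this by integrating a differential equation for lower and upper bounds (Gouzé et al., 2000). When that equation is cooperative, the bounds follow from a comparison principle. Narrower data then give narrower estimates, and enlarging the observer's intervals never invalidates them.

Xiang (2021) brought this approach to systems with neural networks by splitting each weight matrix by sign, which produces two auxiliary networks. Wang et al. (2024) designed the observer gains by applying quadratic constraints (QCs) to those networks. These designs require a Metzler matrix and lose all cancellation between weights. When their conditions fail, one cannot tell whether the obstacle is the design method, cooperativity itself, or a lack of information in the measurements.

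For linear systems, detectability suffices after a time-varying change of coordinates (Mazenc & Bernard, 2011; see also Dinh & Tran, 2025). Peak-to-peak gains can also be optimized within a fixed observer structure (Briat & Khammash, 2016). Nonlinear designs rely on sufficient conditions, such as a suitable linear part (Raïssi et al., 2012) or a stable mixed-monotone decomposition (Khajenejad & Yong, 2022). The closest general construction uses an injective Kazantzis–Kravaris/Luenberger transformation in discrete time (Dinh & Tran, 2024). A recent comparison still reports interval observers in the strict sense only for special nonlinear classes (Holzinger & Althoff, 2026).

Without cooperativity, the natural condition is incremental input/output-to-state stability (Sontag & Wang, 1997). It supports moving horizon estimation (Schiller & Müller, 2024), which in continuous time stores a whole segment of the data. Finite filter banks approximate operators with fading memory (Boyd & Chua, 1985), but they leave an error that does not vanish with the noise. Our construction removes that error by tracking it with additional states.

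The contributions concern systems with additive inputs and trajectories of bounded speed in a closed convex set.

1. For systems with three bounded derivatives, incremental exponential detectability is necessary and sufficient for an exact cooperative observer. Its gains can be arbitrarily close to optimal, with polynomial order (Theorem 1). For Lipschitz systems, sufficiency holds up to any prescribed residual width (Theorem 2).
2. For smooth networks, a QC inequality on the original signed weights gives an explicit observer of polynomial order (Theorem 3).
3. A detectable ReLU system has no exact, locally Lipschitz cooperative observer of finite order, even a time-varying one. Arbitrarily slight smoothing of its activation restores existence (Theorem 4).

Section 2 formulates the problem, Section 3 constructs the observers, Section 4 treats the ReLU system, and Section 5 concludes.

*Notations:* $|\cdot|$ is the maximum norm, or the norm it induces on matrices and derivatives. We write $\|a\|_t$ for the essential supremum of $|a|$ on $[0,t]$, $\iota_i$ for the $i$th unit vector, and $\Delta$ for a difference between two objects being compared. Inequalities are entrywise, and a scalar bound on a vector applies to each entry.

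A box $[\underline a,\overline a]$ is encoded by the bold vector $\mathbf a=(-\underline a,\overline a)$, with $\operatorname{wid}\mathbf a=\overline a-\underline a$. A point is encoded by $\langle a\rangle=(-a,a)$. Thus $a$ lies in the box exactly when $\langle a\rangle\le\mathbf a$.

## 2. System Description and Problem Formulation

### 2.1 System Description

Consider

$$
\dot x=F(x)+w,\qquad y=g(x),\qquad x,w\in\mathbb R^n,\quad y\in\mathbb R^p. \tag{1}
$$

The model of Wang et al. (2024) is the case $F(x)=Ax+B_\Phi\Phi(x)+f(x)$, $g(x)=Cx$ and $w=B_uu$. Here $\Phi$ is a network with $n_h$ hidden layers:

$$
\omega^{[0]}=x,\qquad \omega^{[l]}=\psi\big(W^{[l]}\omega^{[l-1]}+b^{[l]}\big),\qquad \Phi(x)=W^{[n_h+1]}\omega^{[n_h]}+b^{[n_h+1]}. \tag{2}
$$

Fix a nonempty closed convex set $\mathcal X$, possibly $\mathbb R^n$, and a speed bound $V>0$. A trajectory is *admissible* if it is a Lipschitz curve in $\mathcal X$ with $|\dot x|\le V$ almost everywhere. Its input is $w=\dot x-F(x)$, and its *data* are

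$$
d=\begin{bmatrix}w\\y\end{bmatrix}=J\dot x+\Omega(x),\qquad J=\begin{bmatrix}I_n\\0\end{bmatrix},\qquad \Omega=\begin{bmatrix}-F\\g\end{bmatrix}. \tag{3}
$$

Two levels of regularity are used, each with a constant $\kappa\ge1$.

**Assumption 1.** The map $\Omega$ is $\kappa$-Lipschitz on $\mathcal X$.

**Assumption 2.** The map $\Omega$ is $C^3$ near $\mathcal X$, and its first three derivatives have norm at most $\kappa$ on $\mathcal X$.

*Remark 1.* Assumption 2 implies Assumption 1. In the model above, it holds for tanh, sigmoid and softplus networks whenever $f$ has three bounded continuous derivatives. ReLU networks in general satisfy only Assumption 1.

**Definition 1.** System (1) is *detectable*, with constants $M\ge1$, $\lambda>0$ and $\gamma_1,\dots,\gamma_n\ge0$, if any two admissible trajectories satisfy

$$
|\Delta x_i(t)|\le M\mathrm e^{-\lambda t}|\Delta x(0)|+\gamma_i\|\Delta d\|_t \tag{4}
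$$

for all $i$ and $t$. We put $\gamma=\max_i\gamma_i$.

This is the exponential form of the incremental property of Sontag and Wang (1997).

### 2.2 Problem Formulation

The monitor receives a box $\mathbf x^0$ containing $x(0)$, and measurable, locally bounded boxes $\mathbf d(t)$ containing $d(t)$ almost everywhere.

**Definition 2.** A *cooperative interval observer* of order $N$ is a system

$$
\dot\xi=G(\xi,\mathbf d),\qquad \xi(0)=\mathcal I(\mathbf x^0),\qquad \mathbf x=H(\xi),\qquad \xi\in\mathbb R^N, \tag{5}
$$

with the following properties.

- The maps $G,\mathcal I,H$ are locally Lipschitz, and $\mathcal I,H$ are nondecreasing. Each $G_i$ is nondecreasing in $\mathbf d$ and in $\xi_j$ for $j\ne i$.
- There are constants $M',\mu>0$ and $\gamma_i',\rho\ge0$ such that, for every admissible trajectory and all boxes as above, the solution exists and

$$
\langle x(t)\rangle\le\mathbf x(t),\qquad \operatorname{wid}\mathbf x_i(t)\le M'\mathrm e^{-\mu t}|\operatorname{wid}\mathbf x^0|+\gamma_i'\|\operatorname{wid}\mathbf d\|_t+\rho. \tag{6}
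$$

We call $\mu$ the rate, $\gamma_i'$ the gains and $\rho$ the residual. The observer is *exact* if $\rho=0$.

For $f=0$, the observer of Wang et al. (2024) has the monotone form (5), with $\xi=(-\underline x,\overline x)$, once its output injection is also split by sign.

**Problem 1.** Which systems (1) have an exact cooperative interval observer, and what gains and orders can be achieved?

**Proposition 1.** *If any estimator that maps $(\mathbf x^0,\mathbf d)$ to boxes satisfies (6) with $\rho=0$, then (1) is detectable with constants $\max(1,M')$, $\mu$ and $\gamma_i'$.*

*Proof.* Given two admissible trajectories, supply the smallest boxes containing both initial states and both data signals. The output contains both trajectories, so (6) gives (4). ∎

We use the following comparison principle throughout.

**Lemma 1** (see Walter, 1970). *Let $G(t,\xi)$ be measurable in $t$ and locally Lipschitz in $\xi$, uniformly on bounded time intervals. Let each $G_i$ be nondecreasing in $\xi_j$ for $j\ne i$. If absolutely continuous functions satisfy $\dot\xi\le G(t,\xi)$, $\dot\xi'\ge G(t,\xi')$ and $\xi(0)\le\xi'(0)$, then $\xi(t)\le\xi'(t)$ for all $t$.*

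## 3. Observer-Based Safety Monitoring Design

The design uses chains of first-order filters, which are cooperative. The filtered states nearly form an Euler polygon of (1), and detectability determines the endpoint of such a polygon. The key fact is that the defect in the Euler equation obeys its own filter equation, whose source term depends only weakly on the state.

### 3.1 Exact Discretization by Filtering

Fix $T>0$ and an integer $m\ge1$, and put $h=T/m$. A *polygon* is a tuple $Z=(z_0,\dots,z_m)\in\mathcal X^{m+1}$ whose velocities $v_k=(z_{k-1}-z_k)/h$ satisfy $|v_k|\le V$. For $1\le k\le m$, define

$$
q_k(Z)=Jv_k+\Omega(z_k),\qquad R_k(Z)=\Omega(z_k)+h\Omega'(z_k)v_k-\Omega(z_k+hv_k), \tag{7}
$$

where $R_k$ is used only under Assumption 2. The *record* of $Z$ is $q(Z)=(z_m,q_1,\dots,q_m)$.

For an admissible trajectory, set $z_0=x$ and $d_0=d$, and let

$$
h\dot z_k=z_{k-1}-z_k,\qquad h\dot d_k=d_{k-1}-d_k,\qquad z_k(0)=x(0),\qquad d_k(0)=\Omega(x(0)). \tag{8}
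$$

**Lemma 2.** *The tuple $Z(t)$ defined by (8) is a polygon. Put $r_k=q_k(Z)-d_k$ and $r_0=0$. Under Assumption 1, $|r_k|\le2\kappa VT/\sqrt m$. Under Assumption 2,*

$$
h\dot r_k=r_{k-1}-r_k+R_k(Z),\qquad r_k(0)=0. \tag{9}
$$

*Proof.* Extend $x$ by $x(0)$ to negative times, and extend $d$ by (3). Let $S_k$ be a sum of $k$ independent exponential variables of mean $h$. Then

$$
z_k(t)=\mathbb E\,x(t-S_k),\qquad d_k(t)=\mathbb E\,d(t-S_k),\qquad v_k=\dot z_k=\mathbb E\,\dot x(t-S_k).
$$

Convexity gives $z_k\in\mathcal X$ and $|v_k|\le V$.

By (3), $r_k=\Omega(z_k)-\Omega_k$, where $\Omega_k=\mathbb E\,\Omega(x(t-S_k))$. Both terms are within

$$
\kappa V\,\mathbb E|S_k-kh|\le\kappa VT/\sqrt m
$$

of $\Omega(x(t-kh))$, which proves the bound. Finally, $h\dot\Omega_k=\Omega_{k-1}-\Omega_k$, so

$$
h\dot r_k=h\Omega'(z_k)v_k-\Omega_{k-1}+\Omega_k.
$$

Substituting $\Omega_j=\Omega(z_j)-r_j$ gives (9). ∎

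**Lemma 3.** *Let (1) be detectable. For two polygons, put $\sigma=|\Delta z_m|$ and $\delta=\max_k|\Delta q_k|$. Under Assumption 1,*

$$
|\Delta z_{0,i}|\le M\mathrm e^{-\lambda T}\sigma+\gamma_i(\delta+2\kappa Vh). \tag{10}
$$

*Under Assumption 2, let $c=2\kappa(\kappa+V)(\gamma+V)(M+\gamma+1)$. If $ch\le1$, then*

$$
|\Delta z_{0,i}|\le(M\mathrm e^{-\lambda T}+ch)\sigma+(\gamma_i+ch)\delta,\qquad |\Delta R_k|\le ch^2(\sigma+\delta). \tag{11}
$$

*Proof.* Traverse a polygon from $z_m$ to $z_0$ along the segments $z_k+sv_k$, $0\le s\le h$. This is an admissible trajectory of duration $T$, with data

$$
q_k+\big[\Omega(z_k+sv_k)-\Omega(z_k)\big].
$$

The bracket has norm at most $\kappa Vh$, so (4) gives (10).

Now suppose Assumption 2 holds. Put $\zeta=\max_{0\le k\le m}|\Delta z_k|$ and $c_1=\kappa(\kappa+V)$. The two trajectories stay within $\zeta$ of each other, and (7) gives $|\Delta v_k|\le\kappa(\delta+\zeta)$. The bracket equals $\int_0^s\Omega'(z_k+s'v_k)v_k\,ds'$. Hence the two brackets differ by at most

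$$
h(\kappa|\Delta v_k|+\kappa V\zeta)\le hc_1(\delta+\zeta).
$$

Applying (4) at every vertex gives $\zeta\le M\sigma+\gamma\delta+\gamma hc_1(\delta+\zeta)$. Since $\gamma hc_1\le1/2$, it follows that

$$
\delta+\zeta\le2(M+\gamma+1)(\sigma+\delta).
$$

Applying (4) at time $T$ now proves the first inequality in (11).

For the second, Taylor's formula gives $R_k=-\int_0^h(h-s)\,\Omega''(z_k+sv_k)[v_k,v_k]\,ds$. Therefore

$$
|\Delta R_k|\le\tfrac12h^2\big(\kappa V^2\zeta+2\kappa V|\Delta v_k|\big)\le h^2Vc_1(\delta+\zeta)\le ch^2(\sigma+\delta).\qquad∎
$$

The next lemma is an interval version of the extension formula of McShane (1934).

**Lemma 4.** *Let $\varphi$ be a real function and $q$ a vector function on a nonempty set. Let $\mathcal N$ be a seminorm that is nondecreasing in the absolute values of the entries. Suppose that $|\Delta\varphi|\le\mathcal N(\Delta q)+\beta$ for all pairs of points. Then there is an everywhere defined, Lipschitz, nondecreasing map $\boldsymbol\varphi$ with*

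$$
\langle\varphi(Z)\rangle\le\boldsymbol\varphi(\langle q(Z)\rangle),\qquad \operatorname{wid}\boldsymbol\varphi(\mathbf q)\le\mathcal N(\operatorname{wid}\mathbf q)+\beta.
$$

*Proof.* Let $\chi(Z)=\max\{0,\ \underline q-q(Z),\ q(Z)-\overline q\}$ entrywise, and define

$$
\overline\varphi=\sup_Z\{\varphi(Z)-\mathcal N(\chi(Z))\},\qquad \underline\varphi=\inf_Z\{\varphi(Z)+\mathcal N(\chi(Z))\}.
$$

The entries of $q(Z)-q(Z')$ are bounded in absolute value by those of $\chi(Z)+\chi(Z')+\operatorname{wid}\mathbf q$. Hence

$$
\varphi(Z)-\mathcal N(\chi(Z))\le\varphi(Z')+\mathcal N(\chi(Z'))+\mathcal N(\operatorname{wid}\mathbf q)+\beta.
$$

This proves finiteness and the width bound. The other claims hold because $\chi(Z)$ is nonincreasing and 1-Lipschitz in $\mathbf q$, and vanishes at $\mathbf q=\langle q(Z)\rangle$. ∎

### 3.2 Design of the Interval Observer

Suppose that (1) is detectable, Assumption 2 holds, and $ch\le1$. Apply Lemma 4 to each entry of $z_0$ and of $R_k$, using (11). This gives maps $\boldsymbol\Theta$ and $\mathbf R_k$ with

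$$
\operatorname{wid}\boldsymbol\Theta_i\le(M\mathrm e^{-\lambda T}+ch)\sigma+(\gamma_i+ch)\delta,\qquad \operatorname{wid}\mathbf R_k\le ch^2(\sigma+\delta), \tag{12}
$$

where now $\sigma=|\operatorname{wid}\mathbf z_m|$ and $\delta=\max_k|\operatorname{wid}\mathbf q_k|$. Applying Lemma 4 to $\Omega$ on $\mathcal X$ gives a map $\boldsymbol\Omega$ with $\operatorname{wid}\boldsymbol\Omega(\mathbf x^0)\le\kappa|\operatorname{wid}\mathbf x^0|$.

For $k=1,\dots,m$, the observer is

$$
\begin{aligned}
h\dot{\mathbf d}_k&=\mathbf d_{k-1}-\mathbf d_k, & \mathbf d_0&=\mathbf d, & \mathbf d_k(0)&=\boldsymbol\Omega(\mathbf x^0),\\
h\dot{\mathbf z}_k&=\mathbf z_{k-1}-\mathbf z_k, & \mathbf z_0&=\boldsymbol\Theta(\mathbf q), & \mathbf z_k(0)&=\mathbf x^0,\\
h\dot{\mathbf r}_k&=\mathbf r_{k-1}-\mathbf r_k+\mathbf R_k(\mathbf q), & \mathbf r_0&=0, & \mathbf r_k(0)&=0.
\end{aligned} \tag{13}
$$

Here $\mathbf q=(\mathbf z_m,\mathbf d_1+\mathbf r_1,\dots,\mathbf d_m+\mathbf r_m)$, and the output is $\mathbf x=\boldsymbol\Theta(\mathbf q)$. The order is $2m(3n+2p)$. The maps $\boldsymbol\Theta$ and $\mathbf R_k$ take the place of the layerwise auxiliary networks.

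**Theorem 1.** *Under Assumption 2, system (1) has an exact cooperative interval observer if and only if it is detectable.*

*More precisely, suppose (4) holds. For every $\varepsilon>0$ and $\mu\in(0,\lambda)$, there are $T$ and $m$ for which (13) is exact, with rate $\mu$ and gains $\gamma_i+\varepsilon$. For $\mu=\lambda/2$, the integer $m$ is bounded by a universal polynomial in $M,\gamma,1/\lambda,\kappa,V$ and $1/\varepsilon$.*

*Proof.* Necessity is Proposition 1. We prove sufficiency in three steps.

*Step 1: parameters.* Choose $\theta\in(0,1]$ with $3(\gamma+1)\theta\le\varepsilon$, and set $T=\lambda^{-1}\ln(4M/\theta)$. We require

$$
\mu h<1,\qquad Q:=(1-\mu h)^{-m}\le\frac1\theta,\qquad ch\le\frac\theta4,\qquad 6(\gamma+1)cTh\le\theta^2. \tag{14}
$$

As $m\to\infty$, $Q$ tends to $(4M/\theta)^{\mu/\lambda}$, which is less than $1/\theta$ for small $\theta$. Thus (14) can be met.

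For $\mu=\lambda/2$, take

$$
\theta=\min\Big\{\frac1{16M^2},\frac{\varepsilon}{3(\gamma+1)}\Big\},\qquad m=\Big\lceil\max\Big\{2\lambda T,\ \frac{4cT}{\theta},\ \frac{6(\gamma+1)cT^2}{\theta^2}\Big\}\Big\rceil.
$$

Then $\mu h\le1/4$, so $Q\le\mathrm e^{4\mu T/3}=(4M/\theta)^{2/3}\le1/\theta$. This proves (14) and the polynomial bound.

*Step 2: enclosure.* System (13) is globally Lipschitz and has the monotonicity required in Definition 2. By Lemmas 2 and 4, the functions $\langle d_k\rangle,\langle z_k\rangle,\langle r_k\rangle$ of the true trajectory form a subsolution of (13). They start below the initial state of (13), so they remain below its solution by Lemma 1. Consequently all widths are nonnegative, $\langle q(Z)\rangle\le\mathbf q$, and $\langle x\rangle\le\mathbf x$.

*Step 3: width.* Fix $t_1$ and work on $[0,t_1]$. Put

$$
b=\|\operatorname{wid}\mathbf d\|_{t_1},\qquad \ell(t)=\kappa Q\,\mathrm e^{-\mu t}|\operatorname{wid}\mathbf x^0|,\qquad u_k=b+(1-\mu h)^{-k}\ell.
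$$

These functions satisfy

$$
h\dot u_k=u_{k-1}-u_k,\qquad u_0\le u_k\le u_m,\qquad \theta u_m\le\theta b+\ell\le u_0.
$$

Comparison in the first chain of (13) gives $\operatorname{wid}\mathbf d_k\le b+(1-\mu h)^{-k}\ell/Q\le u_0$.

For the widths in the other two chains, replace the nonlinear terms by the bounds (12). In those bounds, take $\sigma$ to be the largest entry of $\operatorname{wid}\mathbf z_m$, and $\delta$ to be $u_0$ plus the largest entry of any $\operatorname{wid}\mathbf r_k$. The result is a Lipschitz cooperative system, of which the widths are a subsolution.

Let $B=4(\gamma+1)$. We claim that the values $Bu_k$ for the $\mathbf z$-chain and $\tilde u_k=\theta ku_k/m$ for the $\mathbf r$-chain form a supersolution. They dominate the initial widths, and they give $\sigma=Bu_m$ and $\delta=u_0+\theta u_m\le2u_0$. By (14), the two bounds in (12) are at most

$$
\tfrac12\theta Bu_m+2(\gamma+1)u_0\le Bu_0
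\qquad\text{and}\qquad
ch^2(B+2)\frac{u_0}{\theta}\le\frac\theta m u_0.
$$

Since $h\dot{\tilde u}_k=\tilde u_{k-1}-\tilde u_k+\theta u_{k-1}/m$, the claim follows. Lemma 1 and (12) now give

$$
\operatorname{wid}\mathbf x_i\le\tfrac12B\theta u_m+(\gamma_i+\theta/4)(u_0+\theta u_m)\le\big(\gamma_i+3(\gamma+1)\theta\big)b+B\ell.
$$

At $t=t_1$ this is (6), with $\rho=0$, $\gamma_i'=\gamma_i+\varepsilon$ and $M'=B\kappa/\theta$. ∎

*Remark 2.* Proposition 1 covers estimators with unlimited memory and no monotonicity. Under Assumption 2, a time-invariant cooperative observer therefore matches the gains of any exact estimator to within $\varepsilon$, in all coordinates simultaneously. The polynomial bound concerns the number of states. Evaluating the suprema in Lemma 4 may be expensive.

**Theorem 2.** *Let Assumption 1 and (4) hold. For all $\varepsilon,\rho\in(0,1]$, there is a cooperative interval observer with rate $\lambda/2$, gains $\gamma_i+\varepsilon$ and residual $\rho$. Its order is at most $n+p$ times a universal polynomial in $M,\gamma,1/\lambda,\kappa,V,1/\varepsilon$ and $1/\rho$.*

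*Proof.* In (13), replace each $\mathbf r_k$ by the constant box centered at zero with radius $2\kappa VT/\sqrt m$. Construct $\boldsymbol\Theta$ from (10). Step 2 above still applies, by Lemma 2. With $\rho_0=6\kappa VT/\sqrt m$, Lemma 4 gives

$$
\operatorname{wid}\boldsymbol\Theta_i\le M\mathrm e^{-\lambda T}|\operatorname{wid}\mathbf z_m|+\gamma_i\Big(\max_k|\operatorname{wid}\mathbf d_k|+\rho_0\Big).
$$

Take $\theta$ and $T$ as in the case $\mu=\lambda/2$, and let $m\ge2\lambda T$. Step 3 then applies to the two remaining chains, with $b$ replaced by $b+\rho_0$. The residual is $(\gamma+\varepsilon)\rho_0$, which is at most $\rho$ once $m\ge\big(6(\gamma+1)\kappa VT/\rho\big)^2$. ∎

### 3.3 Explicit Design from Quadratic Constraints

Let $F(x)=Ax+B_\Phi\Phi(x)$ and $g(x)=Cx$, and let the slopes of $\psi$ lie in $[\alpha,\beta]$. For two network inputs with difference $e$, stack the differences of the hidden outputs into $\omega$. By (2), the preactivation differences are $a=N_xe+N_\omega\omega$, and $\Delta\Phi=N_\Phi\omega$. The matrices $N_x,N_\omega,N_\Phi$ consist of the original signed weights.

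Consider the condition

$$
2e^T\big[(PA-YC)e+PB_\Phi N_\Phi\omega\big]+4\lambda e^TPe+2(\omega-\alpha a)^T\Lambda(\beta a-\omega)\le0\quad\text{for all }e,\omega. \tag{15}
$$

For fixed $\lambda$, this is a standard linear matrix inequality in $P,Y,\Lambda$ (cf. Arcak & Kokotović, 2001; Fazlyab et al., 2019). It involves no Metzler condition, and $P$ need not be diagonal.

**Theorem 3.** *Let Assumption 2 hold with $\mathcal X=\mathbb R^n$. Suppose (15) holds with $\lambda>0$, a diagonal $\Lambda\ge0$, and $I\preceq P\preceq\varsigma^2I$. Put $L=P^{-1}Y$. Then there is an explicit exact cooperative interval observer with rate $\lambda/2$. Its order, its gains, and the number of evaluations of $\Phi$ and $\Phi'$ in its vector field are polynomial in $n,p,\varsigma,|L|,\kappa,V$ and $1/\lambda$.*

*Proof.* The last term of (15) is nonnegative on actual network increments. Thus $F_L(x)=F(x)-LCx$ satisfies $e^TP\,\Delta F_L\le-2\lambda e^TPe$. In the norm $\sqrt{e^TPe}$, it has Lipschitz constant at most $\kappa_L=\varsigma\sqrt n\,\kappa(1+|L|)$. For $h\le\min\{1,2\lambda/\kappa_L^2\}$, the map $z\mapsto z+hF_L(z)$ therefore contracts by the factor

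$$
(1-4h\lambda+h^2\kappa_L^2)^{1/2}\le1-h\lambda.
$$

For any vector $q=(z_m,q_1,\dots,q_m)$, define

$$
\hat z_m=z_m,\qquad \hat z_{k-1}=\hat z_k+h\big(F_L(\hat z_k)+[\,I\ \ L\,]q_k\big),\qquad \hat v_k=\operatorname{sat}_V\big(F(\hat z_k)+J^Tq_k\big),
$$

where $\operatorname{sat}_V$ clips each entry to $[-V,V]$. Let $\hat R_k$ be the expression in (7) evaluated at $(\hat z_k,\hat v_k)$. On the record of a polygon, these formulas return its own $z_k$, $v_k$ and $R_k$.

We bound the Lipschitz constants with respect to individual entries of $q$. For $\hat z_j$, an entry of $z_m$ has constant at most $\varsigma(1-h\lambda)^{m-j}$. An entry of $q_k$ has constant zero if $k\le j$, and otherwise at most

$$
h\varsigma\sqrt n\,(1+|L|)(1-h\lambda)^{k-1-j}.
$$

These constants sum to at most $M=n\varsigma$ over the entries of $z_m$, and to at most $\gamma=(n+p)\varsigma\sqrt n(1+|L|)/\lambda$ over the others. For $\hat z_0$, the first sum is at most $M\mathrm e^{-\lambda T}$.

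Taylor's formula gives $|\Delta\hat R_k|\le h^2\kappa V(V+1)(|\Delta\hat z_k|+|\Delta\hat v_k|)$. So the constants of $\hat R_k$ sum to at most $ch^2$, where now

$$
c=\kappa V(V+1)\big((1+\kappa)(M+\gamma)+n\big).
$$

For a scalar function $\varphi$ with such constants $K_j$, replace Lemma 4 by the interval

$$
\varphi\Big(\frac{\underline q+\overline q}{2}\Big)\pm\frac12\sum_jK_j(\overline q_j-\underline q_j).
$$

This is a Jacobian-bound decomposition in the sense of Yang et al. (2019). It is Lipschitz, nondecreasing in $\mathbf q$, and equal to $\varphi(q)$ at points.

Applied to $\hat z_0$ and $\hat R_k$, it gives (12) with the new constants and $\gamma_i=\gamma$. Applied to $\Omega$, it gives an initial width of at most $n\kappa|\operatorname{wid}\mathbf x^0|$. The proof of Theorem 1 now applies with $\varepsilon=1$, with $n\kappa$ in place of $\kappa$ in $\ell(t)$, and with $m$ enlarged to satisfy the above bound on $h$. ∎

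*Remark 3.* Consider $\dot x=-x+\frac12\Phi(x)+w$ without measurements, where $\Phi$ has tanh activations, zero biases and orthogonal Hadamard weight matrices. At the origin, the linearized width equation of the layerwise observer has the eigenvalue $-1+\frac12n^{(n_h+1)/2}$. In contrast, (15) holds with $P=I$, $\Lambda=I/2$ and $\lambda=1/4$, because the layerwise bounds $\omega^T(a-\omega)\le\frac12(a^Ta-\omega^T\omega)$ telescope. Theorem 3 gives a stable cooperative observer of order polynomial in $n$, $n_h$ and $V$.

## 4. Application to ReLU Network Systems

This section shows that the residual in Theorem 2 cannot always be removed. Let $\tau=34$, $K=4\mathrm e^{3\tau}$, $\mathcal X=[-\frac12,\frac12]^4\times[0,15]$ and $V=1$. Consider

$$
\begin{aligned}
\dot x_1&=-x_1+K\psi(x_2+x_5-12)+w_1,\\
\dot x_2&=-x_2+\psi(x_1-x_5+3)-\psi(x_1-x_5+2)+w_2,\\
\dot x_3&=-x_3+\psi(x_1-x_5+4)+w_3,\\
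\dot x_4&=\psi(x_3+x_5-8)+w_4,\\
\dot x_5&=w_5,\qquad\qquad y=(x_4,x_5).
\end{aligned} \tag{16}
$$

The measured state $x_5$ acts as a schedule. When it is small, $x_1$ drives $x_2$ and $x_3$ while the sensor $x_4$ is blind. When it is large, the sensor reveals $x_3$, and $x_2$ is fed back to $x_1$.

**Theorem 4.** *The following statements hold for (16).*

1. *It is detectable for every convex $\psi$ that equals ReLU outside $[-\frac12,\frac12]$.*
2. *If such a $\psi$ is $C^3$, it has an exact cooperative interval observer.*
3. *If $\psi$ is ReLU, it has no exact cooperative interval observer of any finite order. This remains true if $G$ and $H$ may also depend, in a locally Lipschitz way, on time.*

All these activations satisfy the same global sector constraint $[0,1]$. Part 2 follows from part 1 and Theorem 1.

### 4.1 Detectability

*Proof of part 1.* Take two admissible trajectories on $[0,t]$, and put $e=\Delta x$ and $\delta=\|\Delta d\|_t$. Then $|e_4|,|e_5|\le\delta$. Below, $x_5$ belongs to the first trajectory, and all implied constants are absolute. Using this $x_5$ in both trajectories changes the right-hand sides by $O(\delta)$. Hence

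$$
\begin{aligned}
\dot e_1&=-e_1+K\theta_1e_2+O(\delta), & \dot e_2&=-e_2+\theta_2e_1+O(\delta),\\
\dot e_3&=-e_3+\theta_3e_1+O(\delta), & \dot e_4&=\theta_4e_3+O(\delta).
\end{aligned}
$$

The difference quotients $\theta_i$ lie in $[0,1]$, and convexity gives $\theta_2\le\theta_3$. Moreover, $\theta_3=0$ when $x_5\ge5$, $\theta_4=1$ when $x_5\ge9$, and $\theta_1=0$ when $x_5\le11$. Grönwall's inequality gives $e=O(|e(0)|+\delta)$ up to time 1.

Suppose $s\ge1$ and $x_5(s)\ge10$. The speed bound gives $x_5\ge9$ on $[s-1,s]$, and there $e_3(s')=\mathrm e^{s-s'}e_3(s)+O(\delta)$. Integrating the equation for $e_4$ shows that $e_3(s)=O(\delta)$.

Let $(t_1,t_2)$ be a component of $\{s\in(1,t):x_5(s)<10\}$. On it,

$$
e_1(s)=\mathrm e^{-(s-t_1)}e_1(t_1)+O(\delta),
$$

so $e_1$ has constant sign up to $O(\delta)$. If $x_5=10$ at both endpoints, then $e_3=O(\delta)$ at both. Variation of constants for $e_3$ then gives

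$$
\int_{t_1}^{t_2}\mathrm e^{-(t_2-s)}\theta_3|e_1|\,ds=O(\delta).
$$

Such a component has length at least 10 unless $\theta_3$ vanishes on it.

Now evaluate $e_2$ at a time $s\ge1$ with $x_5(s)\ge10$. Since $\theta_2\le\theta_3$, the preceding components of this kind contribute a geometric series with sum $O(\delta)$. A component starting at time 1 contributes $O(s\mathrm e^{-s}|e(0)|+\delta)$. As $\theta_1$ vanishes when $x_5<10$, we obtain at all times

$$
\theta_1|e_2(s)|=O\big((1+s)\mathrm e^{-s}|e(0)|+\delta\big).
$$

Integrating the equation for $e_1$, and then those for $e_2$ and $e_3$, yields $|e(t)|=O\big((1+t)^3\mathrm e^{-t}|e(0)|+\delta\big)$. This proves (4) with $\lambda=1/2$. ∎

### 4.2 Nonexistence of an Exact Observer

The idea is that, near a suitable trajectory, the reachable joint states of the plant and the observer are flat to first order. A cooperative observer that encloses two of these states must then enclose their midpoint. A ReLU kink bends the set of consistent states at every scale, so taking midpoints adds spurious states, which (16) amplifies.

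We use Rademacher's theorem, invariance of domain, and weak continuity of minors. The last says that if uniformly Lipschitz maps converge locally uniformly, the minors of their derivatives converge weak-* in $L^\infty_{\rm loc}$ (Dacorogna, 2008, Chapter 8). The next proof follows the homotopy formula for currents (Federer, 1969).

**Lemma 5.** *Let $\Psi$ be a Lipschitz map from $\mathbb R^\nu\times\mathbb R^l$ to a Euclidean space, with $\operatorname{rank}D\Psi\le\nu$ almost everywhere. Suppose that, for some $c_0>0$,*

$$
|\Psi(s,\pi)-\Psi(s',\pi)|\ge c_0|s-s'|\quad\text{for all }s,s',\pi.
$$

*If the image of $\Psi$ contains a $\nu$-dimensional linear subspace $\mathcal T$, then it equals $\mathcal T$.*

*Proof.* Each $\Psi_\pi=\Psi(\cdot,\pi)$ is a bi-Lipschitz embedding with closed image. For a smooth compactly supported $\nu$-form $\phi$, put $I_\phi(\pi)=\int_{\mathbb R^\nu}\Psi_\pi^*\phi$. For bounded $\pi$, the integrands are supported in a common ball.

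If $\Psi$ is replaced by a mollification, Stokes' theorem gives

$$
\partial_{\pi_i}I_\phi=\int_{\mathbb R^\nu}(d\phi)_\Psi\big(\partial_{\pi_i}\Psi,\partial_{s_1}\Psi,\dots,\partial_{s_\nu}\Psi\big)\,ds.
$$

As the mollification is removed, the derivatives converge boundedly almost everywhere. By the rank assumption, the right-hand side tends to zero in $L^1_{\rm loc}(d\pi)$. Thus $I_\phi$ has zero distributional gradient. It is continuous by weak continuity of minors, so it is constant.

The functional $\phi\mapsto I_\phi(\pi)$ is given by the push-forward under $\Psi_\pi$ of the vector measure

$$
\partial_{s_1}\Psi_\pi\wedge\dots\wedge\partial_{s_\nu}\Psi_\pi\,ds.
$$

This density is nonzero almost everywhere, and $\Psi_\pi$ is a homeomorphism onto its closed image. Hence the support of the functional is that image. It follows that all the maps $\Psi_\pi$ have the same image, and this image contains $\mathcal T$.

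The nonempty set $\Psi_0^{-1}(\mathcal T)$ is closed. It is also open, by invariance of domain applied to $\Psi_0^{-1}|_{\mathcal T}$. So it is all of $\mathbb R^\nu$. ∎

*Proof of part 3 of Theorem 4.* Suppose an exact observer exists, with gain $\gamma_1'$ in the first coordinate.

*Step 1: a family of maximal rank.* A *point run* is a run of the observer along an admissible trajectory with $\mathbf x^0=\langle x(0)\rangle$ and $\mathbf d=\langle d\rangle$. Let $O=\{x:|x-6\iota_5|<1/4\}$. Let $\mathcal S_t$ be the set of joint states $(x(t),\xi(t))$ of point runs with $x(t)\in O$.

As in the accessibility argument of Krener (1974), we maximize a rank. Let $\nu$ be the largest integer for which some locally Lipschitz map from an open subset of $\mathbb R^\nu$ into some $\mathcal S_t$ has injective derivative on a set of positive measure. Varying the initial state shows that $\nu\ge5$, and clearly $\nu\le5+N$. Fix such a map $\Xi_0$, with values in $\mathcal S_{t_0}$.

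By Fubini's theorem on coordinate slices, every locally Lipschitz map from a Euclidean open set into any $\mathcal S_t$ has rank at most $\nu$ almost everywhere.

*Step 2: a reference trajectory.* For $x\in O$, define loops of duration $\tau$ based at $x$, in which only $x_5$ moves. It travels linearly to a target in time 16, waits there, returns linearly in time 16, and rests for any remaining time.

| Loop | Target | Waiting time |
|---|---|---|
| A | $x_1+3$ | 1 |
| B | $x_1+2$ | 2 |
| C | $13$ | 1 |

These loops lie in the interior of $\mathcal X$ and have speed below $1/2$. Small changes of the initial state and input therefore preserve admissibility. Their inputs are Lipschitz functions of the base point, uniformly in time.

Choose $k$ with $2^k(1-\mathrm e^{-\tau})>\gamma_1'$. Starting from $\Xi_0(s)$, run one constant loop of duration $\tau$, followed by $k$ rounds of A, B, C. Let $\Xi_j(s)$ be the joint state after $j$ loops, at time $t_j=t_0+j\tau$.

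Each loop acts on joint states by a map $(x,\xi)\mapsto(x,\phi_x(\xi))$. This map is locally bi-Lipschitz, by Grönwall's inequality in both time directions. By Rademacher's theorem, we can choose a parameter, relabeled $s=0$, at which all $\Xi_j$ are differentiable and $D\Xi_0$ is injective. Every $D\Xi_j(0)$ is then injective. Let $\mathcal T_j$ be its range, and let $(x^*,\xi^*)$ be a point run for $s=0$.

*Step 3: flatness.* Start at $\Xi_{j-1}(s)$, and apply the input of the $j$th loop for the parameter $s'$, plus the constant $\sigma\iota_1$. Let $\Psi_j(s,s',\sigma)$ be the joint state of this point run at $t_j$. Near the origin, $\Psi_j$ is Lipschitz, takes values in $\mathcal S_{t_j}$, and satisfies $\Psi_j(s,s,0)=\Xi_j(s)$. The joint flow for a fixed input is locally bi-Lipschitz, so

$$
|\Psi_j(s,s',\sigma)-\Psi_j(\tilde s,s',\sigma)|\ge c_0|\Xi_{j-1}(s)-\Xi_{j-1}(\tilde s)|
$$

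for some $c_0>0$.

By the Arzelà–Ascoli theorem, there is a sequence $\eta\downarrow0$ along which all the maps $(\Psi_j(\eta\,\cdot)-\Psi_j(0))/\eta$ converge locally uniformly. Call the limits $\Psi_j^\infty$. They have rank at most $\nu$ almost everywhere, by Step 1 and weak continuity of minors. They are uniformly bi-Lipschitz in $s$, because $D\Xi_{j-1}(0)$ is injective. Finally, $\Psi_j^\infty(s,s,0)=D\Xi_j(0)s$. Lemma 5 therefore gives

$$
\operatorname{image}\Psi_j^\infty=\mathcal T_j. \tag{17}
$$

*Step 4: convex sets that the observer must enclose.* Run the observer along $x^*$ with point data, except that $w_1$ is reported as $w_1^*\pm\eta$ during the first loop. Call its state $\xi^\eta$. Along a subsequence, the bounded quotients $(\xi^\eta(t_j)-\xi^*(t_j))/\eta$ converge to vectors $\zeta_j$. Define the convex sets

$$
\mathcal C_j=\{e:\ (e,\omega)\in\mathcal T_j\text{ for some }\omega\le\zeta_j\}.
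$$

They have three properties.

**(a)** *The set $\mathcal C_1$ contains $\pm(1-\mathrm e^{-\tau})\iota_1$.*

During the constant loop all neurons are strictly inactive. The inputs $w^*\pm\eta\iota_1$ therefore change only $x_1$, and their data lie in the reported boxes. By Lemma 1, their point runs have observer states at most $\xi^\eta$. Passing to the limit and using (17) proves (a).

**(b)** *Let $j\ge2$, and let $e(t)$ solve $\dot e=F'(x^*(t);e)$ on $[t_{j-1},t_j]$, where $F'(x;e)$ is the one-sided directional derivative. If $e(t_{j-1})\in\mathcal C_{j-1}$ and $e_4\equiv e_5\equiv0$, then $e(t_j)\in\mathcal C_j$.*

Write $(e(t_{j-1}),\omega)=D\Xi_{j-1}(0)s$ with $\omega\le\zeta_{j-1}$. Consider the point run from $\Xi_{j-1}(\eta s)$ with input $w^*$. By Grönwall's inequality and dominated convergence, its plant state is $x^*+\eta e+o(\eta)$, uniformly on the loop. Its data thus differ from the reference data by $o(\eta)$.

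Its observer state is initially at most $\xi^\eta(t_{j-1})+o(\eta)$. Lemma 1 and Lipschitz dependence on initial states and data show that it ends at most $\xi^\eta(t_j)+o(\eta)$. Passing to the limit and using (17) proves (b).

**(c)** *If $\pm e\in\mathcal C_j$, then $|e_1|\le\gamma_1'$.*

For either sign, there is $s$ such that $\Xi_j(\eta s)$ has plant part $x^*(t_j)\pm\eta e+o(\eta)$ and observer part at most $\xi^\eta(t_j)+o(\eta)$. A point run encloses its own plant state, and $H$ is monotone and locally Lipschitz. Hence the output of $\xi^\eta$ at $t_j$ encloses both plant states up to $o(\eta)$. By (6), its first width is at most $2\gamma_1'\eta$, which proves (c).

*Step 5: amplification.* Consider perturbations with $e_4=e_5=0$. During loops A and B, the neurons driving $x_1$ and $x_4$ are inactive. So $e_4$ and $e_5$ remain zero, and $\dot e_1=-e_1$. The directional equation is linear almost everywhere except while waiting. There, $\dot e_2$ contains the term $\max(e_1,0)$ in loop A and $-\max(e_1,0)$ in loop B. Integration gives the maps

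$$
\mathrm A:\ e\mapsto\mathrm e^{-\tau}\big(L_Ae+\tfrac12|e_1|\iota_2\big),\qquad
\mathrm B:\ e\mapsto\mathrm e^{-\tau}\big(L_Be-|e_1|\iota_2\big),
$$

where $L_A$ and $L_B$ are linear, preserve the first coordinate, and fix $\iota_2$.

During loop C, the neurons driving $x_2$ and $x_3$ are inactive. A perturbation $\beta\iota_2$ thus keeps $e_3=e_4=e_5=0$. It ends at $\mathrm e^{-\tau}\beta(K\tau_C\iota_1+\iota_2)$, where $\tau_C\ge1$ is the time for which $x_2^*+x_5^*>12$.

Suppose $\pm e\in\mathcal C_j$ at the start of a round. By (b), $\mathcal C_{j+1}$ contains the two points

$$
\mathrm e^{-\tau}\big(\pm L_Ae+\tfrac12|e_1|\iota_2\big),
$$

and by convexity it contains their midpoint. Loop B sends that midpoint to $\frac12\mathrm e^{-2\tau}|e_1|\iota_2$. It sends the two points to

$$
\mathrm e^{-2\tau}\big(\pm L_BL_Ae-\tfrac12|e_1|\iota_2\big).
$$

Taking the midpoint of these shows that $\mathcal C_{j+2}$ contains both of $\pm\frac12\mathrm e^{-2\tau}|e_1|\iota_2$. After loop C, the set $\mathcal C_{j+3}$ contains a pair $\pm\tilde e$ with $\tilde e_4=\tilde e_5=0$ and

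$$
|\tilde e_1|\ge\tfrac12K\mathrm e^{-3\tau}|e_1|=2|e_1|.
$$

Starting from (a), after $k$ rounds we obtain a pair whose first coordinates have magnitude at least $2^k(1-\mathrm e^{-\tau})>\gamma_1'$. This contradicts (c). ∎

## 5. Conclusions

For smooth systems with additive inputs and trajectories of bounded speed in a closed convex set, detectability is the only obstacle to exact cooperative monitoring. A time-invariant observer of polynomial order comes arbitrarily close to the best possible gains, and a QC certificate on the signed network makes the construction explicit.

For ReLU systems, any positive residual is achievable under detectability, but a zero residual with finite gain may be impossible. The weights and the global sector alone therefore cannot decide whether an exact cooperative observer exists.

The impossibility result does not cover observers with resets, non-Lipschitz vector fields or nonlinear gain functions. These cases remain open, as do the minimal order in Theorem 1 and a characterization of the ReLU systems that admit exact observers.
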